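# A SHORT PROOF OF THE COMPLEXITY BOUND FOR SMOOTHING QUADRATIC REGULARIZATION WITH LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian and Chen showed that their smoothing quadratic regularization (SQR) algorithm reaches an $\epsilon$ scaled first order stationary point of a linearly constrained non-Lipschitz problem within $O(\epsilon^{-2})$ iterations. We give a short, self-contained proof of this theorem, for the same algorithm and with the same explicit bound. The data fitting term is nonnegative with a Lipschitz gradient. The penalty is $\sum_i\varphi(|d_i^Tx|^p)$, where $0<p\le 1$ and $\varphi$ is concave, nondecreasing and differentiable with bounded derivative. Stationarity is obtained by evaluating the Lagrangian of the subproblem at the origin and at one trial step in each admissible direction. No second derivative is used, so the original assumption that $\varphi'$ is Lipschitz can be dropped.

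**Key words.** Non-Lipschitz optimization, linear constraints, smoothing quadratic regularization, Lagrangian duality, worst-case complexity

**AMS subject classifications.** 90C30, 90C26, 65K05

## 1. Introduction

This paper concerns the problem

$$
\begin{aligned}
\min\quad & f(x):=\Theta(x)+\sum_{i=1}^m\varphi(|d_i^Tx|^p)\\
\text{s.t.}\quad & x\in\Omega:=\{x: Ax\le b\},
\end{aligned}
\tag{1.1}
$$

where $0<p\le1$, $D=(d_1,\dots,d_m)^T\in\mathbb R^{m\times n}$ is nonzero, $A\in\mathbb R^{r\times n}$, $b\in\mathbb R^r$ and $\Omega\neq\emptyset$. The following conditions are assumed throughout.

- **(A1)** $\Theta:\mathbb R^n\to\mathbb R_+$ is differentiable, and $\nabla\Theta$ is Lipschitz with constant $\hat\beta$.
- **(A2)** $\varphi:\mathbb R_+\to\mathbb R_+$ is continuous with $\varphi(0)=0$. On $(0,\infty)$ it is concave and differentiable, with $0\le\varphi'\le\alpha$.

In image restoration, $\Theta$ measures the misfit to the data, $D$ is typically a difference operator, and the constraints bound the pixel intensities. When $p<1$, the objective need not be Lipschitz near points where some $d_i^Tx$ vanishes.

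Bian and Chen introduced an SQR algorithm for unconstrained problems with $D=I$ in [1] and extended it to (1.1) in [2]. The main theorem of the latter paper [2, Theorem 4.1] bounds by $O(\epsilon^{-2})$ the number of iterations needed to reach an $\epsilon$ scaled first order stationary point. It assumes (A1), (A2) and Lipschitz continuity of $\varphi'$.

Complexity bounds are also known for several related methods. Liu, Ma, Dai and Zhang [9] obtain $O(\epsilon^{p-4})$ for composite $L_p$ minimization over a polyhedron, with a different notion of approximate KKT point. Wang and Chen [12] obtain that order on compact manifolds. Chen, Toint and Wang [5] and Chen and Toint [4] study high-order methods that freeze the nearly singular terms. These results concern other algorithms, and we know of no proof of the SQR bound other than the one in [2].

We prove this bound under (A1) and (A2) alone. The proof consists of two short lemmas and a count of iterations, and it simplifies [2] in two main places.

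- In [2], the quadratic model is shown to majorize the smoothed objective by estimating a Clarke generalized second derivative. Here one tangent line inequality suffices (Lemma 3.1).
- In [2], stationarity comes from the KKT system of the subproblem. This system has three multiplier vectors, and the decrease is split into four terms that are bounded separately. Here we substitute trial steps into a single inequality for the Lagrangian (Lemma 3.2). The multipliers of the step bounds never appear, and the computed step is never estimated.

The algorithm, the definitions, the statement of Lemma 3.1 and the division of iterations into three kinds are due to [2], but none of its results is used. The tools are classical. Bounding a concave function by its tangent underlies half-quadratic and reweighted methods [7, 8]. Comparing the optimal model value with that of a trial step is the Cauchy point idea of trust region theory [6], and it is applied to a smoothing method in [9]. A relation between KKT residuals and the decrease of a linear model appears in [10, section 2.2]. Our contribution is the shorter argument assembled from these tools.

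Section 2 recalls the notion of stationarity. Section 3 describes the algorithm and proves the two lemmas, and section 4 proves the theorem.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|D\|_\infty=\max_i\|d_i\|_1$. Vector inequalities are componentwise. The *descent inequality* is the bound $F(y+h)\le F(y)+\nabla F(y)^Th+\frac L2\|h\|^2$, valid when $\nabla F$ is $L$-Lipschitz.

## 2. First order stationary points

Let $\Phi(t)$ be the derivative of $\varphi(|t|^p)$ for $t\ne0$, and set $\Phi(0)=0$. For $x\in\mathbb R^n$ and $\epsilon\ge0$, put

$$
g_0(x)=\nabla\Theta(x)+\sum_{i=1}^m\Phi(d_i^Tx)d_i,\qquad
S_x^\epsilon=\{w:\ d_i^Tw=0\ \text{ whenever }\ |d_i^Tx|\le\epsilon\}.
$$

Let $Z_x^\epsilon$ be a matrix whose columns form an orthonormal basis of $S_x^\epsilon$, or a zero column if $S_x^\epsilon=\{0\}$.

**DEFINITION 2.1** ([2, Definitions 2.2 and 2.3]). *A point $x\in\Omega$ is an $\epsilon$ scaled first order stationary point of (1.1) if, for some $\gamma\in\mathbb R^r_+$,*

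$$
\|(Z_x^\epsilon)^T(g_0(x)+A^T\gamma)\|_\infty\le\epsilon
\qquad\text{and}\qquad
\gamma^T(b-Ax)\le\epsilon .
\tag{2.1}
$$

*When $\epsilon=0$, it is called a scaled first order stationary point.*

We will establish (2.1) with the Euclidean norm in place of $\|\cdot\|_\infty$. This is stronger and does not depend on the choice of basis.

The next statement is [2, Proposition 2.4]. It is needed only for Corollary 4.2, and we include a brief proof for completeness.

**PROPOSITION 2.2.** *If $x^k$ is an $\epsilon_k$ scaled first order stationary point, $\epsilon_k\to0$ and $x^k\to\bar x$, then $\bar x$ is a scaled first order stationary point.*

*Proof.* Clearly $\bar x\in\Omega$. Let $Z=Z_{\bar x}^0$, and let $\gamma^k$ be the multiplier for $x^k$. For large $k$ we have $|d_i^Tx^k|>\epsilon_k$ whenever $d_i^T\bar x\ne0$. Hence $S^0_{\bar x}\subseteq S^{\epsilon_k}_{x^k}$, and so

$$
\|Z^T(g_0(x^k)+A^T\gamma^k)\|\le\sqrt n\,\epsilon_k .
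$$

Since $Z^Td_i=0$ when $d_i^T\bar x=0$, and $\Phi$ is continuous away from $0$, we have $Z^Tg_0(x^k)\to Z^Tg_0(\bar x)$. The second inequality in (2.1) gives $\gamma_j^k\to0$ for each constraint $j$ inactive at $\bar x$. Thus $-Z^Tg_0(\bar x)$ lies in the closure of the cone

$$
\{Z^TA^T\gamma:\ \gamma\ge0,\ \gamma^T(b-A\bar x)=0\}.
$$

This cone is finitely generated and therefore closed. $\square$

## 3. The smoothing quadratic regularization method

### 3.1. Smoothing function and algorithm

For $\mu\in(0,1]$, define

$$
\tilde f(x,\mu)=\Theta(x)+\sum_{i=1}^m\varphi\big(\theta(d_i^Tx,\mu)^p\big),\qquad
\theta(t,\mu)=\begin{cases}|t| & \text{if } |t|>\mu,\\[2pt] \dfrac{t^2}{2\mu}+\dfrac\mu2 & \text{if } |t|\le\mu,\end{cases}
$$

and let $g_\mu(x)=\nabla_x\tilde f(x,\mu)$. The function $\theta$ is nondecreasing in $\mu$ and satisfies $\theta(t,\mu)\ge\max\{|t|,\mu/2\}$. Its derivative in $t$ is $t/\max\{|t|,\mu\}$, which is $(1/\mu)$-Lipschitz. Since $\varphi$ is nondecreasing,

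$$
f(x)\le\tilde f(x,\mu')\le\tilde f(x,\mu)\qquad\text{for } 0<\mu'\le\mu .
\tag{3.1}
$$

Set $\delta=\|D\|_\infty^{-1}$ and $B_\mu=\{s:\|s\|_\infty\le\delta\mu^p\}$. Given $x\in\Omega$, $\mu\in(0,1]$ and $\beta>0$, the subproblem is

$$
\begin{aligned}
\min\quad & q(s):=g_\mu(x)^Ts+\frac\beta2\|s\|^2+4\alpha p\mu^{p-2}\sum_{|d_i^Tx|\le2\mu^p}(d_i^Ts)^2\\
\text{s.t.}\quad & s\in B_\mu,\qquad A(x+s)\le b .
\end{aligned}
\tag{3.2}
$$

It is strongly convex and $s=0$ is feasible. It therefore has a unique solution, and its optimal value $q^*$ is nonpositive. A step is accepted if

$$
\Theta(x+s)\le\Theta(x)+\nabla\Theta(x)^Ts+\frac\beta2\|s\|^2 .
\tag{3.3}
$$

The algorithm below is that of [2], whose rule for updating $\beta$ goes back to [3].

> **SQR Algorithm.**
>
> **Step 0: Initialization.** Take $x^0\in\Omega$, $\mu_0\in(0,1]$, $\beta_0\ge1$, $\sigma\in(0,1)$, $\eta>1$ and $z^0=x^0$. Perform Steps 1–3 for $k=0,1,2,\dots$. Each of $x,z,\mu,\beta$ keeps its value unless a step changes it.
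>
> **Step 1: Trial step.** Let $s^k$ solve (3.2) with $(x,\mu,\beta)=(x^k,\mu_k,\beta_k)$.
>
> **Step 2: Acceptance.** If (3.3) fails for $(x,s,\beta)=(x^k,s^k,\beta_k)$, set $\beta_{k+1}=\eta\beta_k$ and end the iteration. Otherwise set $x^{k+1}=x^k+s^k$.
>
> **Step 3: Smoothing parameter and output.** If $\tilde f(x^{k+1},\mu_k)-\tilde f(x^k,\mu_k)\ge-\mu_k^{2p}$, set $\mu_{k+1}=\sigma\mu_k$ and $z^{k+1}=x^k$.

All iterates lie in $\Omega$. Every solution of (3.2) counts as an iteration, whether or not the step is accepted.

### 3.2. Two properties of the subproblem

**LEMMA 3.1.** *If $s\in B_\mu$ satisfies (3.3), then $\tilde f(x+s,\mu)-\tilde f(x,\mu)\le q(s)$.*

*Proof.* Fix $i$, and write $\theta=\theta(\cdot,\mu)$, $t=d_i^Tx$ and $h=d_i^Ts$, so that $|h|\le\mu^p$. Let $\chi=1$ if $|t|\le2\mu^p$, and $\chi=0$ otherwise. Then

$$
\theta(t+h)-\theta(t)\le\theta'(t)h+\chi\,\frac{h^2}{2\mu}.
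$$

For $\chi=1$ this is the descent inequality. For $\chi=0$ the segment from $t$ to $t+h$ avoids $[-\mu^p,\mu^p]\supseteq[-\mu,\mu]$, so $\theta$ is affine on it.

The function $G(u)=\varphi(u^p)$ is concave on $(0,\infty)$, and $0\le G'(u)\le2\alpha p\mu^{p-1}$ for $u\ge\mu/2$. Hence

$$
\begin{aligned}
G(\theta(t+h))-G(\theta(t))&\le G'(\theta(t))\,\big(\theta(t+h)-\theta(t)\big)\\
&\le(G\circ\theta)'(t)\,h+\chi\,\alpha p\mu^{p-2}h^2 .
\end{aligned}
$$

Sum over $i$ and add (3.3). $\square$

The second lemma uses the existence of Lagrange multipliers for affine constraints, in the following form [11, Theorem 28.2]. *Let $q:\mathbb R^n\to\mathbb R$ be convex and let $B$ be a convex set. Suppose that $q^*=\inf\{q(s):s\in B,\ As\le c\}$ is finite and that some interior point of $B$ is feasible. Then there is $\gamma\ge0$ such that $q^*\le q(s)+\gamma^T(As-c)$ for all $s\in B$.*

**LEMMA 3.2.** *If the optimal value of (3.2) satisfies $q^*\ge-\mu^{2p}$, then $x$ is an $\epsilon$ scaled first order stationary point of (1.1) for every*

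$$
\epsilon\ge\max\{\delta^{-1}+\sqrt{2\beta},\,2\}\,\mu^p .
$$

*Proof.* The origin is feasible for (3.2) and interior to $B_\mu$. So there is $\gamma\ge0$ with

$$
-\mu^{2p}\le q(s)+\gamma^TAs-\gamma^T(b-Ax)\qquad\text{for all } s\in B_\mu .
\tag{3.4}
$$

Taking $s=0$ gives $0\le\gamma^T(b-Ax)\le\mu^{2p}\le\epsilon$.

Now let $w\in S_x^\epsilon$ be a unit vector. Since $\epsilon\ge2\mu^p$, the sum in $q$ vanishes along $w$. Also $w^Tg_\mu(x)=w^Tg_0(x)$, because only indices with $|d_i^Tx|>\epsilon>\mu$ contribute, and smoothing does not alter those terms. Taking $s=-\tau w$ in (3.4), with $0<\tau\le\delta\mu^p$, therefore gives

$$
w^T(g_0(x)+A^T\gamma)\le\frac{\mu^{2p}}{\tau}+\frac{\beta\tau}{2}.
$$

For $\tau=\mu^p/(\delta^{-1}+\sqrt{\beta/2})$, the right side is at most $(\delta^{-1}+\sqrt{2\beta})\mu^p\le\epsilon$. As $w$ was arbitrary, $\|(Z_x^\epsilon)^T(g_0(x)+A^T\gamma)\|\le\epsilon$. This bound is trivial if $S_x^\epsilon=\{0\}$. $\square$

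## 4. Worst-case complexity

Define the constants

$$
\bar\beta=\max\{\beta_0,\eta\hat\beta\},\qquad
C=\max\Big\{\delta^{-1}+\sqrt{2\bar\beta},\,2\Big\},\qquad
\Delta=\tilde f(x^0,\mu_0)-\inf_\Omega f,
$$

and the decreasing function

$$
N(\mu)=\log_\eta\frac{\bar\beta}{\beta_0}+\log_\sigma\frac{\mu}{\mu_0}+\frac{\Delta}{\mu^{2p}},\qquad 0<\mu\le\mu_0 .
$$

**THEOREM 4.1.** *Assume (A1) and (A2). Let $\epsilon\in(0,1]$ and $\mu_*=\min\{\mu_0,\ \sigma(\epsilon/C)^{1/p}\}$. Then $z^k$ is an $\epsilon$ scaled first order stationary point of (1.1) for every $k>N(\mu_*)$. In particular, the SQR algorithm finds such a point in $O(\epsilon^{-2})$ iterations from any $x^0\in\Omega$.*

*Proof.* If the step at iteration $j$ is accepted, and $q_j^*$ is the optimal value of its subproblem, then Lemma 3.1 gives

$$
\tilde f(x^{j+1},\mu_j)-\tilde f(x^j,\mu_j)\le q_j^*\le0 .
\tag{4.1}
$$

A rejected step changes neither $x$ nor $\mu$. By (3.1), the sequence $\tilde f(x^j,\mu_j)$ is therefore nonincreasing, and its total decrease is at most $\Delta$.

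Each iteration $j<k$ is of one of three kinds.

1. It multiplies $\beta$ by $\eta$. By the descent inequality this requires $\beta_j<\hat\beta$. Thus $\beta$ never exceeds $\bar\beta$, and there are at most $\log_\eta(\bar\beta/\beta_0)$ such iterations.
2. It multiplies $\mu$ by $\sigma$. There are exactly $\log_\sigma(\mu_k/\mu_0)$ such iterations.
3. It lowers $\tilde f$ by more than $\mu_j^{2p}\ge\mu_k^{2p}$. There are at most $\Delta/\mu_k^{2p}$ such iterations.

Adding these counts gives $k\le N(\mu_k)$.

If $k>N(\mu_*)$, it follows that $\mu_k<\mu_*\le\mu_0$, so $\mu$ has been reduced at least once. Let $j<k$ be the last iteration that reduced it. Then $z^k=x^j$ and $C\mu_j^p=C(\mu_k/\sigma)^p<\epsilon$. The test in Step 3, together with (4.1), gives $q_j^*\ge-\mu_j^{2p}$. Since $\beta_j\le\bar\beta$, Lemma 3.2 shows that $z^k$ is an $\epsilon$ scaled first order stationary point.

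Finally, $\mu_*^{-2p}=\max\{\mu_0^{-2p},\,C^2\sigma^{-2p}\epsilon^{-2}\}$, so $N(\mu_*)=O(\epsilon^{-2})$. $\square$

**COROLLARY 4.2.** *Under (A1) and (A2), every accumulation point of $\{z^k\}$ is a scaled first order stationary point of (1.1).*

*Proof.* Let $\bar x$ be an accumulation point. By Theorem 4.1, there is a subsequence $z^{k_l}\to\bar x$ in which $z^{k_l}$ is a $1/l$ scaled first order stationary point. Apply Proposition 2.2. $\square$

**REMARK 4.1.** The explicit bound in [2] is derived for $\mu_0=1$. In that case, taking $k=\lfloor N(\mu_*)\rfloor+1$ above produces an $\epsilon$ scaled first order stationary point $x^j$ with

$$
j\le N(\mu_*)=\frac{C^2\Delta}{\sigma^{2p}\epsilon^2}+\frac1p\log_\sigma\frac\epsilon C+\log_\eta\frac{\bar\beta}{\beta_0}+1 .
$$

This is exactly the estimate [2, (4.10)], so the shorter proof loses nothing in the constants.

**REMARK 4.2.** The weaker hypothesis on $\varphi$ admits additional penalties. For example, $\varphi(u)=\int_0^u\max\{1-\sqrt v,0\}\,dv$ satisfies (A2) with $\alpha=1$, although $\varphi'$ is not Lipschitz.
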